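# Ridge logistic regression with bounded memory: Newton's method is pass-optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear regression with $p$ predictors, the ridge estimator can be computed to any accuracy in one pass, from $O(p^2)$ running sums. We determine the cost of the same task in logistic regression, for a large sample of $n$ independent observations with Gaussian predictors. For each $k\ge2$ and every memory size between $10p^k\ln(1/\varepsilon)$ and $p^{k+1}$ bits, the number of passes needed to reach accuracy $\varepsilon$ is $\log_k\log_n(1/\varepsilon)$, up to an additive constant. Hence no algorithm with at most cubic memory improves on the quadratic convergence of Newton's method, whatever it computes. For one-pass algorithms, accuracy $p^{-K}$ costs $p^{\Theta(\sqrt K)}$ bits.

**Keywords:** Ridge regression; logistic regression; recursive estimation; Newton's method; memory lower bounds

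## 1. Introduction

The ridge penalty was proposed for the linear model in [13] and studied for the logistic model in [15]. The two estimators are computed very differently. The first is an explicit function of two running sums. The second is obtained by Newton–Raphson iterations [15] or coordinate descent [10], which return to the data several times.

For data arriving in a stream, Godichon-Baggioni, Portier and Lu [11], following [6], built second-order recursive algorithms that store $O(p^2)$ numbers. In the linear case, their recursion reproduces a batch formula exactly. In the logistic case, it is asymptotically efficient but only approximates the batch solution. This raises the question of whether the asymmetry is unavoidable. Could a better recursion, perhaps with a larger state, recover the batch solution itself? If not, how many passes are needed?

Existing lower bounds do not settle this. The maximal order of an iteration using prescribed derivatives is a classical subject [23, 25], and $\Omega(\ln\ln(1/\varepsilon))$ queries are necessary on worst-case strongly convex functions [19, 3]. These results concern oracles, whereas an algorithm that sees the observations can compute any statistic of them. Memory lower bounds for linear regression [22, 9, 21] and first-order optimization [16, 17] concern at most $O(p^2)$ bits, so they stop where second-order methods begin. Larger bounds are known for sketching the unpenalized logistic loss [18] and for multi-pass linear programming [8, 4], but they use specially constructed inputs.

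Here we answer the question for arbitrary algorithms and ordinary random data. For $n\ge p^{k+3}$ and a memory between $10p^k\ln(1/\varepsilon)$ and $p^{k+1}$ bits, the optimal number of passes is
$$\log_k\log_n(1/\varepsilon)+O(1).$$
The best order of convergence is therefore an integer determined by the memory, and for $k=2$ Newton's method attains it. To our knowledge, its optimality had not been established outside oracle models.

The main obstacle is that a solution is cheap to verify, since only one gradient has to be accumulated. A lower bound must therefore follow the algorithm from pass to pass. We do so with an inequality between two observers, one holding a block of the sample and the other holding the rest. After any sufficiently short exchange, the second knows at most about $k$ times as many digits of the solution as the first (Lemma 4).

Several tools are borrowed. Conditional independence given a transcript is standard in communication complexity [5], and the order in which we use the blocks comes from pointer chasing [20, 12]. We also use the Alexander–Hirschowitz theorem [1] and a comparison between a polynomial and its derivatives in the manner of Kane [14].

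Section 2 defines the algorithms and recalls the linear case. Section 3 states the results for the logistic case, and Section 4 contains the proofs.

## 2. Bounded memory and ridge linear regression

### 2.1. Framework

Let $(X_j,Y_j)_{1\le j\le n}$ be independent copies of a vector $(X,Y)$, with $X\sim\mathcal N(0,I_p)$. The penalty $\lambda>0$ is fixed.

An *algorithm with $r\ge1$ passes and $S$ bits* reads the observations $r$ times, always in the order $1,\dots,n$. Its state lies in $\{0,1\}^S$ and starts from a fixed value. At each reading, the new state is an arbitrary measurable function of the time, the current state, the exact current observation, and a random seed independent of the data. The output $\widetilde\beta\in\mathbb R^p$ is a measurable function of the final state and the seed. All these functions may depend on the law of $(X,Y)$.

If $\beta_n$ is the batch estimator to be computed, the algorithm has *accuracy $\varepsilon$* when
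$$\mathbb P\big(\|\widetilde\beta-\beta_n\|\le\varepsilon\big)\ge1/2.$$
We always take $0<\varepsilon\le1/n$ and write $L=\ln(1/\varepsilon)$.

### 2.2. The linear case

For least squares,
$$\beta_n=\Big(\sum_jX_jX_j^T+n\lambda I_p\Big)^{-1}\sum_jX_jY_j .$$
If $\mathbb E[Y^2]\le1$ and $n\ge p$, it suffices to keep $O(L)$ bits for each entry of the two sums. One pass and $O(p^2L)$ bits then give accuracy $\varepsilon$, however small $\varepsilon$ is.

## 3. Ridge logistic regression

### 3.1. Framework

From now on $Y\in\{0,1\}$. The conditional law of $Y$ given $X$ is arbitrary, so the logistic model may or may not hold. Let $\pi(z)=e^z/(1+e^z)$, and let $\beta_n$ minimize
$$G_n(h)=\frac1n\sum_{j=1}^n\Big(\ln\big(1+e^{h^TX_j}\big)-Y_jh^TX_j\Big)+\lambda\|h\|^2 .$$
This function is $2\lambda$-strongly convex. Since $G_n(\beta_n)\le G_n(0)=\ln2$, we have $\|\beta_n\|\le\lambda^{-1/2}$. The same bound holds for the minimizer $\beta_\lambda$ of $\mathbb E[G_n]$.

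Below, $k\ge2$ is a fixed integer, and "$p$ large" means $p\ge p_0(k,\lambda)$.

### 3.2. The Newton algorithm of order $k$

The upper bound comes from the classical Taylor iteration [23]. A first pass of projected stochastic gradient gives a starting point $\theta_0$. Set
$$\kappa=p^{7/4},\qquad e_0=p^{1/8}\sqrt{p/n},\qquad e_{j+1}=\max(\varepsilon,\kappa^{k-1}e_j^k).$$
Given $\theta_j$, one pass accumulates the partial derivatives of $G_n$ at $\theta_j$ of orders $1$ to $k$. They determine the Taylor polynomial $P_j$ of degree $k-1$ of $h\mapsto\nabla G_n(\theta_j+h)$. The update is
$$\theta_{j+1}=\theta_j+h_j,\qquad h_j\in\arg\min_{\|h\|\le e_j}\|P_j(h)\|. \tag{1}$$
For $k=2$, this is the Newton step with a trust region. Iterates and running sums are rounded towards zero to multiples of $\zeta=\varepsilon/n^2$, and saturated at $\pm n^3$.

**Theorem 1.** *For $p$ large and $n\ge p^{k+3}$, this algorithm reaches accuracy $\varepsilon$ with at most $10p^kL$ bits and at most $\log_k\log_n(1/\varepsilon)+8$ passes.*

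### 3.3. Optimality results

The main result is the following lower bound.

**Theorem 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $p$ be large, and let $N\ge1$ be an integer such that*
$$Np\le\binom{p+k}{k+1}\qquad\text{and}\qquad n\ge8(r+1)NpL .$$
*Every algorithm with $r$ passes, $S$ bits and accuracy $\varepsilon$ satisfies*
$$\ln\frac1\varepsilon\le k^r\Big(C_0\ln n+\frac{4rS}{Np}\Big).$$

Let $r^*(S,\varepsilon)$ be the least number of passes with which $S$ bits give accuracy $\varepsilon$. Theorems 1 and 2 determine it up to an additive constant.

**Theorem 3.** *Let $p$ be large, $n\ge p^{k+3}$ and $10p^k\ln(1/\varepsilon)\le S\le p^{k+1}$. For every conditional law of $Y$,*
$$\log_k\log_n(1/\varepsilon)-C_k\ \le\ r^*(S,\varepsilon)\ \le\ \log_k\log_n(1/\varepsilon)+8,$$
*where $C_k$ depends only on $k$.*

The hypotheses allow $L$ up to $p/10$, so the leading term is unbounded. Raising the memory of Newton's method from $10p^2L$ to $p^3$ bits thus saves only a bounded number of passes. At $10p^3L$ bits, for $n\ge p^6$, the leading term is divided by $\log_23$.

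We next fix the number of passes. Let $S_r(p,K)$ be the least memory with which $r$ passes give accuracy $p^{-K}$ for every $n\le p^K$ and every conditional law of $Y$.

**Theorem 4.** *Fix $r\ge1$ and $K$ such that $\gamma=K^{1/(r+1)}\ge4C_0$. For all $p\ge p_0(r,K,\lambda)$,*
$$p^{\gamma/(4C_0)}\le S_r(p,K)\le p^{4\gamma}.$$

Recursive algorithms correspond to $r=1$. They need $p^{\Theta(\sqrt K)}$ bits, compared with $O(Kp^2\ln p)$ in the linear case. So no recursion with a state of fixed polynomial size reproduces the logistic batch solution to every polynomial accuracy.

**Remark 3.1.** *These accuracies are finer than the statistical error of $\beta_n$. The results concern the computation of the estimator and are consistent with the asymptotic efficiency proved in [11].*

### 3.4. Remark on distributed data

Suppose that two machines each hold half of the sample and have unlimited local memory. In each of $r$ rounds they simultaneously send each other $S$ bits. One of them then outputs $\widetilde\beta$. Unlike the multi-round bounds of [2], the next statement makes no assumption on the form of the updates.

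**Theorem 5.** *Let $p$ be large, and let $N\ge1$ be an integer with $Np\le\binom{p+k}{k+1}$ and $n\ge16NpL$. Every such protocol with accuracy $\varepsilon$ satisfies*
$$\ln\frac1\varepsilon\le k^r\Big(C_0\ln n+\frac{8S}{Np}\Big).$$

## Conclusion

The gap between linear and logistic ridge regression is intrinsic. Under a polynomial memory constraint, high accuracy in the logistic case requires repeated passes, and Newton's method and its higher-order versions use the optimal number of them up to an additive constant. We have not treated an unpenalized intercept or an order of reading that changes between passes. The transition between two consecutive memory ranges in Theorem 3 is also left open, as is the weakest possible condition on $n$.

## 4. Proof

Throughout, $C$ denotes an absolute constant and $c$ a constant depending only on $k$ and $\lambda$. Both may change from line to line. As $p$ is large, we may assume $c\le\ln p$.

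### 4.1. Proof of Theorem 1

**One step.** This paragraph only uses $n\ge\max(p^2,p^{k-1})$. Let $\mu=n^{-1}\sum_j(1+\|X_j\|)^{k+1}$. By Markov's inequality, $\mu\le cp^{(k+1)/2}$ with probability at least $0.9$. We work on this event.

The running sums are at most $cn\mu\le n^3$, so saturation does not occur. After division by $n$, each derivative is known within $2\zeta$. Taylor's formula shows that the computed polynomial satisfies, for $\|h\|\le e_j\le1$,
$$\|\nabla G_n(\theta_j+h)-P_j(h)\|\le c\mu e_j^k+2kp^{k/2}\zeta\le c\mu e_j^k+\lambda\varepsilon/4=:\rho .$$

Assume $\|\theta_j-\beta_n\|\le e_j$. Then $\beta_n-\theta_j$ is admissible in (1), so $\|P_j(h_j)\|\le\rho$ and $\|\nabla G_n(\theta_j+h_j)\|\le2\rho$. By strong convexity, and after rounding the iterate,
$$\|\theta_{j+1}-\beta_n\|\le\rho/\lambda+\varepsilon/4\le\max\big(\varepsilon,\,cp^{(k+1)/2}e_j^k\big)\le e_{j+1},$$
because $(k+1)/2<7(k-1)/4$. Also $\kappa\varepsilon\le1$. Hence, if $\|\theta_0-\beta_n\|\le e_0\le1/\kappa$,
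$$\|\theta_j-\beta_n\|\le\max\big(\varepsilon,(\kappa e_0)^{k^j}\big). \tag{2}$$

**The starting point.** Run stochastic gradient from $0$ with steps $1/(2\lambda t)$ and projection on the ball of radius $\lambda^{-1/2}$. The mean squared distance $a_t$ to $\beta_\lambda$ satisfies $a_t\le(1-2/t)a_{t-1}+cp/t^2$, rounding included. By induction, $a_n\le cp/n$. Moreover,
$$\mathbb E\|\beta_n-\beta_\lambda\|^2\le(2\lambda)^{-2}\,\mathbb E\|\nabla G_n(\beta_\lambda)\|^2\le cp/n. \tag{3}$$
Thus $\|\theta_0-\beta_n\|\le e_0$ with probability at least $1-cp^{-1/4}$.

**Passes and memory.** Since $n\ge p^5$, we have $\kappa e_0=p^{19/8}n^{-1/2}\le n^{-1/40}$. By (2), $1+\lceil\log_k(40L/\ln n)\rceil$ passes suffice, which is within the stated bound. The algorithm stores at most $\binom{p+k}{k}+p\le p^k$ numbers. Each takes at most $3\varepsilon^{-6}$ values and so fits in $10L$ bits. ∎

### 4.2. Proof of Theorem 2

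**Notation.** Entropy $\mathrm H$ and mutual information $\mathrm I$ are in natural units, and $\ln_+=\max(\ln,0)$. Let $[x]$ be the vector obtained by rounding each coordinate of $x$ down to $\varepsilon\mathbb Z$. Set $T=[\beta_n]$ and $R=1+\lambda^{-1/2}$. Every point of the cell $T+\varepsilon[0,1]^p$ has norm at most $R$.

For a random element $W$, define
$$\delta(W)=L-\frac1p\,\mathrm H(T\mid W).$$
This measures how many digits of $\beta_n$ are known per coordinate from $W$. If $W'$ is a function of $W$, then $\delta(W')\le\delta(W)$.

Lemmas 1 to 4 cover two cases at once:

- $\ell=k$ and $Np\le\binom{p+k}{k+1}$;
- $\ell=0$ and $N=1$.

Put $D=Np$. Let $A$ be a block of $m$ observations with $4DL\le m\le n$, and define
$$F_A(\theta)=\sum_{j\in A}\big(\pi(\theta^TX_j)-Y_j\big)X_j .$$
For a set $\mathcal M$ of $D$ multi-indices $\alpha\in\mathbb N^p$ of degree $\ell+1$, and for $\theta_1,\dots,\theta_N\in\mathbb R^p$, let
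$$\Delta(\theta_1,\dots,\theta_N)=\det\Big(\frac{\partial\theta_i^\alpha}{\partial\theta_{i,s}}\Big)_{\alpha\in\mathcal M,\ (i,s)\in\{1,\dots,N\}\times\{1,\dots,p\}} .$$
This is a polynomial with integer coefficients. If all $\|\theta_i\|\le R$, then $|\Delta|\le D!\,c^D\le n^{2D}$.

**Lemma 1.** *There is a set $\mathcal M$ for which $\Delta$ is not the zero polynomial.*

*Proof.* If $\ell=0$, then $\Delta=\pm1$. Otherwise we use the Alexander–Hirschowitz theorem [1, 7] in the following form. If $p\ge6$ and $d\ge3$, then for generic $\theta_1,\dots,\theta_N\in\mathbb C^p$ the map
$$g\mapsto(\nabla g(\theta_1),\dots,\nabla g(\theta_N)),$$
defined on homogeneous polynomials of degree $d$, has rank $\min\big(Np,\binom{p+d-1}{d}\big)$. For $d=k+1$ this rank is $D$, so its matrix in the monomial basis has a nonzero minor of size $D$. ∎

The next lemma says that prescribing the gradient of a block at $N$ points is costly, unless the points are nearly degenerate.

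**Lemma 2.** *Fix $\mathcal M$ and deterministic vectors $\theta_i,t_i,v_i\in\mathbb R^p$, $i\le N$, with $0<\|\theta_i\|\le R$, $\|t_i-\theta_i\|_\infty\le\varepsilon$ and $\Delta=\Delta(\theta_1,\dots,\theta_N)\neq0$. Then*
$$-\ln\mathbb P\big([F_A(t_i)]=v_i\text{ for all }i\big)\ge DL+\ln|\Delta|-C(\ell+1)D\ln n-32p\sum_{i=1}^N\ln_+\frac1{\|\theta_i\|}.$$

*Proof.* Set $\Lambda=8\sum_i\big(\ln n+4\ln_+(1/\|\theta_i\|)\big)$. It suffices to bound the probability by
$$\varepsilon^Dn^{C(\ell+1)D}e^{p\Lambda}/|\Delta|. \tag{4}$$
If $\Lambda>n$, then (4) exceeds $1$, since $DL\le n$ and $|\Delta|\le n^{2D}$. We therefore assume $\Lambda\le n$.

**Step 1: polynomial approximation.** There is a real polynomial $q$ of degree at most $n^5$ such that
$$|q^{(j)}-\pi^{(j)}|\le e^{-n^2}\quad\text{on }[-n^2,n^2],\qquad0\le j\le k+1. \tag{5}$$
To see this, recall Bernstein's theorem [24, Theorem 8.2]. If a function is holomorphic and bounded by $b$ in the ellipse with foci $\pm1$ and sum of semi-axes $\rho>1$, then on $[-1,1]$ it is within $2b\rho^{-d}/(\rho-1)$ of a polynomial of degree $d$. The function $\pi^{(k+1)}$ is holomorphic and bounded on $|\operatorname{Im}z|\le1$. Apply the theorem to $z\mapsto\pi^{(k+1)}(n^2z)$ with $\rho=1+n^{-2}$ and $d=n^5-k-1$. The error is at most $cn^2e^{-n^3/2}$, and integrating $k+1$ times from $0$ gives (5).

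For $\xi=(\xi_1,\dots,\xi_N)\in\mathbb R^D$, define
$$f_\xi(x,y)=\sum_{i=1}^N(\xi_i^Tx)\big(q(\theta_i^Tx)-y\big).$$
This is a polynomial in $x$ of degree at most $M=2n^5$. All its derivatives below are taken in $x$.

**Step 2: the derivatives of order $\ell+1$.** Put
$$a_y=(\pi-y)^{(\ell)},\qquad b_y(z)=a_y(z)+\frac{z\,a_y'(z)}{\ell+1},$$
and define $\widetilde a_y,\widetilde b_y$ in the same way from $q$. Write $z_i=\theta_i^Tx$. For $|\alpha|=\ell+1$, Leibniz's rule and Euler's identity $\theta^T\nabla\theta^\alpha=(\ell+1)\theta^\alpha$ give
$$\partial^\alpha f_\xi(x,y)=\sum_{i=1}^N(E_i\xi_i)^T\nabla\theta_i^\alpha,\qquad E_i=\widetilde a_y(z_i)I_p+\frac{\widetilde a_y'(z_i)}{\ell+1}\,\theta_ix^T .$$
The linear map $J_{x,y}:\xi\mapsto(\partial^\alpha f_\xi(x,y))_{\alpha\in\mathcal M}$ therefore satisfies
$$|\det J_{x,y}|=|\Delta|\prod_{i=1}^N|\widetilde a_y(z_i)|^{p-1}\,|\widetilde b_y(z_i)| .$$

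Let $g$ be one of the four functions $a_0,a_1,b_0,b_1$. It is real analytic and $|g(z)|\ge e^{-|z|}/2$ for large $|z|$. So it has finitely many real zeros $z_0$, of finite orders $\nu(z_0)$, and
$$\ln_+\frac1{|g(z)|}\le c+|z|+\sum_{z_0}\nu(z_0)\ln_+\frac1{|z-z_0|}.$$
A zero at the origin is simple, because all odd derivatives of $\pi$ at $0$ are nonzero. The density of $\theta^TX$ at $z$ is at most $1/|z|$, so each zero $z_0\ne0$ contributes at most $c$ in expectation. Thus, for $0<\|\theta\|\le R$,
$$\mathbb E\ln_+\frac1{|g(\theta^TX)|}\le c+\ln_+\frac1{\|\theta\|}.$$

Let $\mathcal G$ be the set of $x$ such that $\|x\|\le n$ and $\sum_g\sum_i\ln_+(1/|g(\theta_i^Tx)|)\le\Lambda$. By Markov's inequality,
$$\mathbb P(X\notin\mathcal G)\le1/8+\mathbb P(\|X\|>n)\le1/6.$$
On $\mathcal G$ we have $|z_i|\le n^2$ and $|g(z_i)|\ge e^{-n}$. By (5), replacing $\pi$ with $q$ changes each $|g(z_i)|$ by a factor of at most $2$. Hence
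$$|\det J_{x,y}|\ge2^{-D}e^{-p\Lambda}|\Delta|\qquad(x\in\mathcal G,\ y\in\{0,1\}). \tag{6}$$

**Step 3: the first derivatives.** For any polynomial $g$ of degree at most $M$, any coordinate $s$ and any $t>0$,
$$\mathbb P\big(|\partial_sg(X)|>t|g(X)|\big)\le M^2/t .$$
Indeed, fix the other coordinates. If $g$ vanishes identically on the resulting line, the event is empty. Otherwise $\partial_sg/g=\sum_\rho(x_s-\rho)^{-1}$, summed over at most $M$ complex roots. The event then forces $x_s$ to lie within $M/t$ of a root, which proves the bound.

Each $\partial^\alpha f_\xi$ with $\alpha\in\mathcal M$ is obtained from a first derivative by $\ell$ further differentiations. Take $t=n^{13}$ and a union bound over the resulting $2\ell D$ inequalities, counting both values of $y$. For each fixed $\xi$, with probability at least $11/12$,
$$\|J_{X,Y}\xi\|_\infty\le n^{13\ell}\,\|\nabla f_\xi(X,Y)\|_\infty .$$

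Now let
$$\mathcal K=\big\{\xi:\ \mathbb P(\|\nabla f_\xi(X,Y)\|_\infty\le1)\ge1/2\big\}.$$
For $\xi\in\mathcal K$, the event $\{X\in\mathcal G,\ \|J_{X,Y}\xi\|_\infty\le n^{13\ell}\}$ has probability at least $1/4$. Integrating over $\xi$ and using Fubini's theorem and (6),
$$\operatorname{vol}(\mathcal K)\le\Omega:=4\,(4n^{13\ell})^De^{p\Lambda}/|\Delta| .$$
Note that $\Omega\ge1$, since $e^{p\Lambda}\ge n^{8D}$.

**Step 4: a large Jacobian minor.** Let $u$ be uniform on $[0,1]^D$ and independent of the data. Set
$$\Phi=\varepsilon u+\Big(\sum_{j\in A}\big(q(\theta_i^TX_j)-Y_j\big)X_j\Big)_{i\le N}\in\mathbb R^D .$$
For fixed labels, $\Phi$ is a polynomial map of the $mp+D$ coordinates of $((X_j)_{j\in A},u)$. Let $\mathcal K'$ be the set of $\xi$ whose inner product with every column of its Jacobian matrix lies in $[-1,1]$. Explicitly,
$$\mathcal K'=\Big\{\xi:\ \varepsilon\|\xi\|_\infty\le1,\ \max_{j\in A}\|\nabla f_\xi(X_j,Y_j)\|_\infty\le1\Big\}.$$
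A point outside $\mathcal K$ belongs to $\mathcal K'$ with probability at most $2^{-m}$. Since $m\ge4DL$,
$$\mathbb E\operatorname{vol}(\mathcal K'\setminus\mathcal K)\le(2/\varepsilon)^D2^{-m}\le\varepsilon^D .$$
Consequently $\operatorname{vol}(\mathcal K')\le2\Omega$ outside an event of probability at most $\varepsilon^D$.

Let $Q$ be a $D\times D$ submatrix of the Jacobian with largest absolute determinant. It is invertible, because $\varepsilon I_D$ is one of the candidates. By Cramer's rule, each column of the Jacobian is a combination of the columns of $Q$ with coefficients in $[-1,1]$. So $\mathcal K'$ contains $\{\xi:\|Q^T\xi\|_\infty\le1/D\}$, which has volume $(2/D)^D/|\det Q|$. Outside the exceptional event,
$$|\det Q|\ge D^{-D}/\Omega. \tag{7}$$

**Step 5: change of variables.** Fix a cube $\mathcal C\subset\mathbb R^D$ and a choice of $D$ variables among the $mp+D$. Freeze the other variables and the labels. By Bézout's theorem, any point has at most $M^D$ preimages at which the Jacobian determinant is nonzero. By the area formula, the set where $\Phi\in\mathcal C$ and the chosen minor satisfies (7) has Lebesgue measure at most $(MD)^D\Omega\operatorname{vol}(\mathcal C)$.

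The chosen variables involve at most $D$ observations. The law of each of these is dominated by the product of the Gaussian measure and the counting measure on $\{0,1\}$. Using these dominating measures costs a factor of at most $2^D$, and the chosen variables then have density at most $1$. Summing over all choices of variables,
$$\mathbb P(\Phi\in\mathcal C)\le\varepsilon^D+\big(2MD(mp+D)\big)^D\,\Omega\operatorname{vol}(\mathcal C). \tag{8}$$

Finally, $\mathbb P(\max_j\|X_j\|>n)\le n2^{p/2}e^{-n^2/4}\le\varepsilon^D$. Outside this event $F_A$ is $n^3$-Lipschitz. Together with (5) and $\varepsilon\ge e^{-n}$, this shows that the equalities $[F_A(t_i)]=v_i$ imply $\|\Phi-(v_i)_i\|_\infty\le n^4\varepsilon$. Applying (8) to this cube gives (4). ∎

We now bound the determinant from below in terms of entropy.

**Lemma 3.** *Given $W$, let $T_1,\dots,T_N$ be independent draws from the conditional law of $T$. Let $\theta_i=T_i+\varepsilon U_i$, where the $U_i$ are uniform on $[0,1)^p$ and independent of each other and of everything else. Then there is a deterministic set $\mathcal M$ such that*
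$$\mathbb E\ln|\Delta(\theta_1,\dots,\theta_N)|\ge-\ell D\big(\delta(W)+2\ln n\big).$$

*Proof.* First let $t$ be a random variable in $[-R,R]$ with density at most $1/\varepsilon$ and differential entropy $\eta$. We claim that
$$\mathbb E\ln|t-\rho|\ge\eta-2\ln n\qquad\text{for every }\rho\in\mathbb C. \tag{9}$$
It suffices to treat real $\rho$. The function $1/\max(|x-\rho|,\varepsilon)$ has integral at most $2+2\ln(R/\varepsilon)$ on $[-R,R]$. By Gibbs' inequality,
$$\eta\le\mathbb E\ln\max(|t-\rho|,\varepsilon)+\ln\big(2+2\ln(R/\varepsilon)\big).$$
Removing the maximum changes the expectation by at most $\varepsilon^{-1}\int_{-\varepsilon}^{\varepsilon}\ln(\varepsilon/|x|)\,dx=2$. Since $L\le n$, (9) follows.

Order the variables $\theta_{i,s}$ lexicographically in $(i,s)$. Given $W$ and the preceding variables, $\theta_{i,s}$ has density at most $1/\varepsilon$. Its mean conditional differential entropy is
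$$\eta_s=\mathrm H\big(T^{(s)}\mid T^{(1)},\dots,T^{(s-1)},W\big)-L,$$
where $T^{(s)}$ is coordinate $s$ of $T$. This does not depend on $i$, and $\sum_s\eta_s=-p\,\delta(W)$.

Take $\mathcal M$ as in Lemma 1. Factor $\Delta$ over $\mathbb C$ as a polynomial in the last variable, and apply (9) conditionally to each root. The leading coefficient is a nonzero integer polynomial in the remaining variables, and we treat it in the same way. This process ends with a nonzero integer. It yields a monomial $\prod\theta_{i,s}^{d_{i,s}}$ of $\Delta$ such that
$$\mathbb E\ln|\Delta|\ge\sum_{s=1}^pd_s(\eta_s-2\ln n),\qquad d_s=\sum_id_{i,s}.$$

Every term of the determinant has degree $\sum_{\alpha\in\mathcal M}\alpha_s-N$ in $(\theta_{1,s},\dots,\theta_{N,s})$. So $d_s$ equals this number, and $\sum_sd_s=(\ell+1)D-Np=\ell D$.

A cyclic shift of the coordinates of all $\alpha\in\mathcal M$ keeps $\Delta$ nonzero and shifts the vector $(d_s)$. The average of $\sum_sd_s\eta_s$ over the $p$ shifts is $-\ell D\,\delta(W)$. At least one shift therefore gives the stated bound. ∎

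Lemmas 2 and 3 combine into the central inequality.

**Lemma 4.** *Let $B$ denote the observations outside $A$. Let $\Pi$ be a finitely valued function of the sample such that $A$ and $B$ are independent given $\Pi$. Then*
$$\delta(B,\Pi)\le\ell\,\delta(A,\Pi)+C(\ell+1)\ln n+\frac{\mathrm H(\Pi)}D .$$

*Proof.* Let $V=[F_A(T)]$ and $Z=(T,V)$. The variable $Z$ is discrete and has finite entropy. We bound $\mathrm I(Z;A\mid\Pi)$ from both sides. We will use that $n\nabla G_n$ is $\Gamma$-Lipschitz, where $\Gamma=\sum_j\|X_j\|^2+2n\lambda$.

**Upper bound.** By conditional independence,
$$\mathrm I(Z;A\mid\Pi)\le\mathrm I(Z,B;A\mid\Pi)=\mathrm I(Z;A\mid B,\Pi)\le\mathrm H(T\mid B,\Pi)+\mathrm H(V\mid T,B).$$
The function $F'=F_A-n\nabla G_n$ depends only on $B$. Since $\nabla G_n(\beta_n)=0$, we have $\|F_A(T)-F'(T)\|\le\Gamma\sqrt p\,\varepsilon$. Each coordinate of the integer vector $(V-[F'(T)])/\varepsilon$ thus has mean absolute value at most $n^3$. By Gibbs' inequality with weights $(1+|j|)^{-2}$, $j\in\mathbb Z$, each has entropy at most $C\ln n$. Hence
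$$\mathrm I(Z;A\mid\Pi)\le p\big(L-\delta(B,\Pi)\big)+Cp\ln n. \tag{10}$$

**Lower bound.** Given $(A,\Pi)$, draw $N$ independent copies $Z_i=(T_i,V_i)$ from the conditional law of $Z$, and write $\mathbf Z=(Z_1,\dots,Z_N)$. By subadditivity of entropy and the conditional independence of the copies,
$$\mathrm I(\mathbf Z;A)\le\mathrm H(\Pi)+\mathrm I(\mathbf Z;A\mid\Pi)\le\mathrm H(\Pi)+N\,\mathrm I(Z;A\mid\Pi). \tag{11}$$

Given $\mathbf Z=(t_i,v_i)_{i\le N}$, the law of $A$ is supported on the set where $[F_A(t_i)]=v_i$ for all $i$. Its Kullback–Leibler divergence from the unconditional law of $A$ is at least minus the logarithm of the unconditional probability of that set.

Take $\theta_i=T_i+\varepsilon U_i$ and $\mathcal M$ from Lemma 3, with $W=(A,\Pi)$. Almost surely, Lemma 2 applies to the realized values of $(\theta_i,T_i,V_i)_i$. Taking expectations,
$$\mathrm I(\mathbf Z;A)\ge DL-\ell D\,\delta(A,\Pi)-C(\ell+1)D\ln n-32D\,\mathbb E\ln_+\frac1{\|\theta_1\|}. \tag{12}$$

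It remains to bound the last term. The vector $\theta_1$ has the law of $[\beta_n]+\varepsilon U$, with $U$ uniform and independent of $\beta_n$. Its coordinate $s$ has modulus at least $\min(U^{(s)},1-U^{(s)})\,|\beta_n^{(s)}|$. Moreover,
$$\sqrt p\,\Gamma\,\|\beta_n\|_\infty\ge\|n\nabla G_n(0)\|\ge\Big|\sum_j(1/2-Y_j)X_j^{(1)}\Big| .$$
The last sum has density at most $2$, since its independent summands do. Using the largest coordinate of $\beta_n$, we get
$$\mathbb E\ln_+\frac1{\|\theta_1\|}\le C+\ln\big(1+\sqrt p\,\mathbb E\Gamma\big)\le C\ln n.$$
Combining (10), (11) and (12), and dividing by $D$, proves the lemma. ∎

**End of the proof of Theorem 2.** By averaging, we may fix the seed and assume that the algorithm is deterministic. Split the sample into $r+1$ consecutive blocks, each of size at least $\lfloor n/(r+1)\rfloor\ge4NpL$. The algorithm makes $r(r+1)$ block readings in total.

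For $0\le j\le r+1$, let $\Pi_j$ list the states at the ends of the first $jr$ block readings. Then $\mathrm H(\Pi_j)\le jrS$. Fixing $\Pi_j$ imposes conditions that each involve a single block, so the blocks remain independent given $\Pi_j$.

For $0\le j\le r$, let $A_j$ be block number $r+1-j$, and let $B_j$ be the rest of the sample. The block $A_j$ is read only at readings whose numbers are congruent to $jr$ modulo $r+1$. It therefore takes no part in readings $jr+1,\dots,(j+1)r$. This has two consequences:

- for $j<r$, the pair $(A_{j+1},\Pi_{j+1})$ is a function of $(B_j,\Pi_j)$;
- the output $\widetilde\beta$ is a function of $(B_r,\Pi_r)$.

Set $u_j=\delta(B_j,\Pi_j)$. Lemma 4 with $\ell=0$ gives $u_0\le C\ln n$. With $\ell=k$ it gives, for $1\le j\le r$,
$$u_j\le k\,\delta(A_j,\Pi_j)+Ck\ln n+\frac{jrS}{Np}\le ku_{j-1}+Ck\ln n+\frac{jrS}{Np}.$$
Since $\sum_{j\ge1}k^{1-j}\le2$ and $\sum_{j\ge1}jk^{-j}\le2$,
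$$\delta(\widetilde\beta)\le u_r\le k^r\Big(C\ln n+\frac{2rS}{Np}\Big). \tag{13}$$

On the other hand, $T$ takes at most $(4R/\varepsilon)^p$ values. On the event $\|\widetilde\beta-\beta_n\|\le\varepsilon$, which has probability at least $1/2$, it takes at most $3^p$ values given $\widetilde\beta$. Hence
$$\mathrm H(T\mid\widetilde\beta)\le\ln2+p\ln3+\frac p2\ln\frac{4R}\varepsilon,$$
and so
$$\delta(\widetilde\beta)\ge L/2-\ln n. \tag{14}$$
Comparing (13) and (14) completes the proof. ∎

### 4.3. Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound, let $r=r^*(S,\varepsilon)$. We may assume $r\le\log_k(L/\ln n)$, since otherwise there is nothing to prove. The hypotheses give $L\le p/10$, so $r\le\log_2p\le\ln n$.

Take $N=\lfloor\binom{p+k}{k+1}/p\rfloor$. Then
$$\frac{p^{k+1}}{2(k+1)!}\le Np\le p^{k+1},\qquad 8(r+1)NpL\le p^{k+3}\le n.$$
Theorem 2 gives $L\le k^r\big(C_0+8(k+1)!\big)\ln n$, which is the claim. ∎

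### 4.4. Proof of Theorem 4

**Lower bound.** Let $k=\lfloor\gamma/(2C_0)\rfloor\ge2$, $n=p^{k+3}\le p^K$ and $\varepsilon=p^{-K}$. Take $N$ as in Section 4.3. The hypotheses of Theorem 2 hold for large $p$. If $S\le p^k$, then $rS/(Np)\to0$, and that theorem yields
$$K\le k^r\big(C_0(k+3)+o(1)\big)\le3C_0k^{r+1}\le\frac{3C_0K}{(2C_0)^2}<K .$$
This is a contradiction, so $S_r(p,K)>p^k\ge p^{\gamma/(4C_0)}$.

**Upper bound.** Let $k=\lceil3\gamma\rceil\ge12$ and $m=\min(n,p^{k-1})$. Store the first $m$ observations, with coordinates saturated at $\pm p$ and rounded to multiples of $p^{-a}$. With probability tending to $1$, no saturation occurs.

For parameters in a bounded set, the derivatives of the loss of order at most $k$ are Lipschitz in $x\in[-p,p]^p$, with constants polynomial in $p$. We can therefore choose $a=a(k,K)$ so that this rounding changes each running sum by at most $\zeta$. By strong convexity, we can also ensure that it moves the minimizer $\beta_m$ by at most $\varepsilon$. If $m=n$, output this minimizer.

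Otherwise, use it as $\theta_0$. Add the stored observations to the running sums at $\theta_0$ and continue the first pass, so that every pass performs one step (1). By (3), applied at sizes $m$ and $n$, we have $\|\theta_0-\beta_n\|\le e_0:=p^{1/8}\sqrt{p/m}$ with probability tending to $1$. Here
$$\kappa e_0=p^{23/8-k/2}\le p^{-k/5}.$$
Since $k^{r+1}\ge9K$, inequality (2) gives accuracy $p^{-K}$ after $r$ passes. The memory is $O(p^k\ln p)\le p^{4\gamma}$ bits. ∎

### 4.5. Proof of Theorem 5

Fix the seed. Let $A$ and $B$ be the two halves of the sample, and let $\Pi_j$ be the transcript of the first $j$ rounds. Set $u_j=\max\big(\delta(A,\Pi_j),\delta(B,\Pi_j)\big)$. As before, $u_0\le C\ln n$.

Let $\Pi_j'$ consist of $\Pi_{j-1}$ and the message sent in round $j$ by the machine holding $A$. The two halves are independent given $\Pi_j'$. Moreover, $(B,\Pi_j)$ is a function of $(B,\Pi_j')$, and $(A,\Pi_j')$ is a function of $(A,\Pi_{j-1})$. Applying Lemma 4 to $\Pi_j'$, and then exchanging the roles of the machines, gives
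$$u_j\le ku_{j-1}+Ck\ln n+\frac{2jS}{Np}.$$
Thus $\delta(\widetilde\beta)\le u_r\le k^r\big(C\ln n+4S/(Np)\big)$, and (14) gives the result. ∎
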